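# The Optimal Rate of Uniform Asymptotic Regularity for Nonexpansive Semigroups with Lipschitz Generators in Real $L^p$ Spaces, $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\ne2$, and let $A$ be an accretive operator on a real $L^p$ space which is everywhere defined, is Lipschitz on bounded sets and has a zero. We prove that the semigroup $\{T_t\}$ generated by $-A$ satisfies $\|AT_tx\|=O(t^{-\theta})$ uniformly on bounded sets, where $\theta=1/(1+\min\{p,p/(p-1)\})$. For every such $p$ we construct bounded linear operators on $L^p(\mathbb R)$ and on $\ell^p$ which show that this exponent is optimal. As an application, the viscosity scheme of Ceng and Wong for such a semigroup and an $m$-accretive operator converges strongly whenever a common solution exists, with no hypothesis of asymptotic regularity. The decay estimate and the convergence theorem both fail for $p=2$.

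**Mathematics Subject Classification.** 47H20, 47H06, 47H09, 47J25, 47D06

**Keywords:** Nonexpansive semigroup; Uniform asymptotic regularity; Accretive operator; Optimal rate; Numerical range; Viscosity approximation method.

## 1. Introduction

Let $K$ be a closed convex subset of a real Banach space $X$. A nonexpansive semigroup on $K$ is a family $\Gamma=\{T_t:t\ge0\}$ of nonexpansive self-mappings of $K$ with $T_0=I$ and $T_sT_t=T_{s+t}$. We write $F(\Gamma)$ for its set of common fixed points. The semigroup is *uniformly asymptotically regular* if
$$\lim_{t\to\infty}\ \sup_{x\in\widetilde K}\|T_sT_tx-T_tx\|=0\tag{1.1}$$
for every $s\ge0$ and every bounded $\widetilde K\subset K$.

This is a standard hypothesis when the viscosity method of Moudafi [12] and Xu [15] is applied to semigroups. Building on Takahashi and Takahashi [14] and on Yao and Noor [16], Ceng and Wong [3] studied the scheme
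$$u_n=S_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}u_n.\tag{1.2}$$
Here $f$ is a strict contraction, $S_r$ is a resolvent, and the parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $l_n\ge0$, $r_n>0$ satisfy
$$\begin{gathered}\alpha_n+\beta_n+\gamma_n=1,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\\ 0<\liminf\beta_n\le\limsup\beta_n<1,\qquad l_n\to\infty,\qquad\liminf r_n>0.\end{gathered}\tag{1.3}$$

**Theorem 1.1.** See Ceng and Wong [3, Theorem 3.1]. Let $X$ be a Hilbert space, let $f$ map $K$ into itself, and let $S_r$ be the resolvent of an equilibrium bifunction satisfying conditions (A1)–(A4) of [3]. Suppose that some equilibrium point lies in $F(\Gamma)$, that (1.3) holds, that $r_{n+1}-r_n\to0$, and that (1.1) holds uniformly in $s$. Then (1.2) converges strongly to an equilibrium point in $F(\Gamma)$.

The regularity hypothesis cannot be deleted. If $T_t$ is the rotation of the Euclidean plane through the angle $t$, $l_n=2\pi n$, $S_r=I$ and $f\equiv x_0\ne0$, then $x_n=x_0$ for all $n$, although $F(\Gamma)=\{0\}$. So one wants to know which semigroups satisfy (1.1), at what rate, and how uniformly in $s$.

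Consider the semigroup of the equation $u'+Au=0$ with $A$ accretive. If $A=I-S$ and $S$ is nonexpansive with a fixed point, then (1.1) holds with rate $t^{-1/2}$ in every Banach space; see Baillon and Bruck [2] and Cominetti, Soto and Vaisman [4]. For a general Lipschitz accretive $A$, the rotation shows that there may be no decay. However, rotations are tied to Euclidean geometry, as Lyubich [10] showed for linear contractions in finite dimensions. The closest earlier results in this direction are the following.

**Theorem 1.2.** See Glück [6, Theorem 1.1]. Let $1<p<\infty$, $p\ne2$. The generator of an eventually norm continuous linear contraction semigroup on a real $L^p$ space has no nonzero spectral value on the imaginary axis.

**Theorem 1.3.** See Lemmens and van Gaans [9]. Let $X$ be finite-dimensional and strictly convex, with no 1-complemented Euclidean plane. Then every bounded orbit of a nonexpansive self-mapping of $X$ converges to a periodic orbit.

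For related results on flows in $\mathbb R^N$, see Duvall and Sontag [5]. For bounded linear $A$, Theorem 1.2 and the Katznelson–Tzafriri theorem [7] give (1.1). These results are either linear or finite-dimensional, and they give no rate.

In this paper we determine the exact rate for nonlinear semigroups on real $L^p$ spaces. Throughout,
$$1<p<\infty,\qquad p\neq2,\qquad p'=\frac p{p-1},\qquad q=\min\{p,p'\},\qquad\theta=\frac1{q+1}.$$
Theorem 3.1 shows that if $A:L^p\to L^p$ is accretive and $L$-Lipschitz and $Ax^*=0$, then
$$\|T_sT_tx-T_tx\|\le C_p\min\Big\{1,\frac{Ls}{(1+Lt)^{\theta}}\Big\}\|x-x^*\|.\tag{1.4}$$
Theorem 4.1 shows that on $L^p(\mathbb R)$ and on $\ell^p$ a single linear operator attains this bound in operator norm, up to a constant, for all $s$ and $t$. Thus the optimal rate is
$$t^{-1/(p+1)}\quad(1<p<2),\qquad\qquad t^{-(p-1)/(2p-1)}\quad(2<p<\infty).$$
The exponent tends to $1/2$ as $p\to1$ or $p\to\infty$. It tends to $1/3$ as $p\to2$, although there is no decay at $p=2$. We know of no earlier determination of this rate, even for linear $A$. Finally, Theorem 5.1 proves the convergence of (1.2) for these semigroups without a regularity hypothesis.

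The exponent has a simple explanation. When $p\ne2$, a coordinate cannot pass quickly through zero without a loss of norm. During a rotation of frequency $\omega$, a proportion of about $\omega$ of the coordinates are passing through zero, at speed about $\omega$. The loss per unit time is therefore at least of order $\omega^{p+1}$, and duality replaces $p$ by $q$.

## 2. Preliminaries

Let $X=L^p(\mu)$ be real, where $\mu$ is any measure. The letters $c$ and $C$ denote positive constants which depend only on $p$ and may change from line to line. Put $a^{\langle r\rangle}=|a|^{r-1}a$, with $0^{\langle r\rangle}=0$, and
$$Jx=x^{\langle p-1\rangle},\qquad\langle x,y\rangle=\int x\bar y\,d\mu.$$
We use this notation for complex functions as well. The normalized duality mapping is $j(x)=\|x\|^{2-p}Jx$.

An operator $A:X\to X$ is *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y$. Suppose that $A$ is accretive and Lipschitz on bounded sets. Then $A$ is $m$-accretive, and the solutions of $u'+Au=0$ define a nonexpansive semigroup $\{T_t\}$ on $X$; see [11]. Its common fixed points are the zeros of $A$, and $t\mapsto\|AT_tx\|$ is nonincreasing.

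The first two lemmas are needed only in Section 5.

**Lemma 2.1.** See [15, Theorem 4.1]. Let $W$ be a nonexpansive self-mapping of a uniformly smooth Banach space, with fixed point set $F(W)\ne\emptyset$, and let $f$ be a strict contraction. As $t\downarrow0$, the solutions of $z_t=tf(z_t)+(1-t)Wz_t$ converge strongly to the point $x^*\in F(W)$ which satisfies $\langle f(x^*)-x^*,j(y-x^*)\rangle\le0$ for all $y\in F(W)$.

**Lemma 2.2.** See [13]. Let $a_n\ge0$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.

The remaining lemmas concern $\ell_p^N$, and their constants do not depend on $N$. Let $\mathcal B$ be the convex set of real matrices which are accretive and have norm at most one on $\ell_p^N$.

**Lemma 2.3.** Let $1<p<2$. There is $c_0=c_0(p)>0$ such that, for $B\in\mathcal B$ and $x\in\mathbb R^N$,
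$$\sum_{k:\ |x_k|\le c_0|(Bx)_k|}|(Bx)_k|^p\le C\langle Bx,Jx\rangle.$$

**Proof.** Let $\xi$ be a random variable equal to $2$ with probability $1/3$ and to $-1$ with probability $2/3$. Then $\mathbb E\xi=0$, whereas $\mathbb E\xi^{\langle p-1\rangle}=(2^{p-1}-2)/3<0$. By continuity there are $m>0$ and $\delta\in(0,1]$ such that
$$\mathbb E\big[(a+\xi)^{\langle p-1\rangle}-a^{\langle p-1\rangle}\big]\le-m\qquad(|a|\le\delta).$$
Put $\varepsilon=m/16$, $c_0=\delta\varepsilon$ and $b=Bx$. Let $\Sigma$ be the sum to be estimated. Define $h_k=\varepsilon b_k$ if $|x_k|\le c_0|b_k|$ and $h_k=0$ otherwise, and let $d=J(x+\xi h)-Jx$.

If $h_k=0$, then $d_k=0$. Otherwise $a_k=x_k/h_k$ satisfies $|a_k|\le\delta$, and
$$d_k=h_k^{\langle p-1\rangle}\big[(a_k+\xi)^{\langle p-1\rangle}-a_k^{\langle p-1\rangle}\big].$$
Hence $\mathbb E\langle b,d\rangle\le-m\varepsilon^{p-1}\Sigma$ and $\|d\|_{p'}\le4\|h\|^{p-1}$. Since $\mathbb E\xi=0$ and $\|h\|^p=\varepsilon^p\Sigma$, accretivity gives
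$$\begin{aligned}0\le\mathbb E\langle B(x+\xi h),J(x+\xi h)\rangle&=\langle b,Jx\rangle+\mathbb E\langle b,d\rangle+\mathbb E\big[\xi\langle Bh,d\rangle\big]\\&\le\langle b,Jx\rangle-m\varepsilon^{p-1}\Sigma+8\varepsilon^p\Sigma.\end{aligned}$$
As $8\varepsilon=m/2$, the lemma follows. □

Averaging over rotations turns this into a bound for the numerical range.

**Lemma 2.4.** For $B\in\mathcal B$, $z\in\mathbb C^N$ and $0<\eta\le1$, we have $\operatorname{Re}\langle Bz,Jz\rangle\ge0$ and
$$|\operatorname{Im}\langle Bz,Jz\rangle|\le\eta\|z\|^p+C\eta^{-q}\operatorname{Re}\langle Bz,Jz\rangle.\tag{2.1}$$

**Proof.** If $\zeta=Jz$, then $z=\zeta^{\langle p'-1\rangle}$, $\|\zeta\|_{p'}^{p'}=\|z\|^p$ and $\langle B^{\mathsf T}\zeta,z\rangle=\overline{\langle Bz,Jz\rangle}$. In particular $B^{\mathsf T}$ is accretive on the real space $\ell_{p'}^N$, where it has norm at most one. So it suffices to treat $p=q<2$.

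For $z_k\ne0$ write $(Bz)_k=(a_k+ib_k)z_k$ with $a_k,b_k$ real. All sums below run over these $k$. Then $\langle Bz,Jz\rangle=\sum|z_k|^p(a_k+ib_k)$. For $x^\varphi=\operatorname{Re}(e^{i\varphi}z)$ and $\beta=\varphi+\arg z_k$ we have
$$x^\varphi_k=|z_k|\cos\beta,\qquad(Bx^\varphi)_k=|z_k|(a_k\cos\beta-b_k\sin\beta).$$
Consequently
$$\int_0^{2\pi}\langle Bx^\varphi,Jx^\varphi\rangle\,d\varphi=\operatorname{Re}\langle Bz,Jz\rangle\int_0^{2\pi}|\cos\beta|^p\,d\beta,$$
which proves the first assertion.

Let $0\le s\le\min\{1,c_0|b_k|/2\}$. For one of the two choices $\beta=\pi/2\pm s$, the terms $a_k\cos\beta$ and $-b_k\sin\beta$ do not have opposite signs. For this choice,
$$|(Bx^\varphi)_k|\ge\tfrac12|z_k||b_k|,\qquad|x_k^\varphi|\le s|z_k|\le c_0|(Bx^\varphi)_k|.$$
Applying Lemma 2.3 to $x^\varphi$ and integrating in $\varphi$, we obtain
$$\sum|z_k|^p\min\{|b_k|^p,|b_k|^{p+1}\}\le C\operatorname{Re}\langle Bz,Jz\rangle.$$
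Since $|b|\le\eta+\eta^{-p}\min\{|b|^p,|b|^{p+1}\}$ for every real $b$, (2.1) follows. □

To pass to nonlinear operators we use the parabolic system
$$\partial_ty=\tau^{-1}\partial_\lambda^2y-B(\lambda,t)y,\tag{2.2}$$
where $\tau\ge1$ and $B$ is continuous with values in $\mathcal B$. The next lemma is a form of the classical maximum principle.

**Lemma 2.5.** Let $y$ be a bounded smooth solution of (2.2) on $\mathbb R\times[0,t_0]$, and let $\psi\ge0$ be a smooth solution of $\partial_t\psi=\tau^{-1}\partial_\lambda^2\psi$. If $\|y\|\le\psi$ at $t=0$, then $\|y\|\le\psi$ everywhere.

**Proof.** Otherwise, for small $\varepsilon>0$, the function $\|y\|-\psi-\varepsilon(\lambda^2+3t/\tau)$ attains a positive maximum at a point with $t>0$. Let $\phi$ be the value of $Jy/\|y\|^{p-1}$ at that point. Then $h=\langle y,\phi\rangle-\psi-\varepsilon(\lambda^2+3t/\tau)$ has a maximum at the same point, where
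$$0\le(\partial_t-\tau^{-1}\partial_\lambda^2)h=-\langle By,\phi\rangle-\varepsilon/\tau<0.$$
This is impossible. □

Put $\kappa=\min\{1,p-1\}$. Fix a smooth function $\chi\ge0$ supported in $[-1,1]$ such that $\sum_{n\in\mathbb Z}\chi(\lambda-n)=1$.

**Lemma 2.6.** Let $v$ and $y$ be smooth real solutions of the same system (2.2) on $D=[-2,2]\times[0,\tau]$. Suppose that $\|v\|\le1$, $\|y\|\le\varepsilon\le1$, and $\partial_\lambda v=m\,\partial_ty$ for a constant $m>0$. Then
$$\frac1\tau\Big|\iint_D\chi(\lambda)\,\partial_\lambda\|v\|^p\,d\lambda\,dt\Big|\le C(m\tau^{-\theta}+\varepsilon^\kappa).$$

**Proof.** Put $z=v+iy$, $r_k=(|z_k|^2+\delta)^{1/2}$ and $\zeta_k=r_k^{p-2}z_k$. As $\delta\downarrow0$, $\zeta\to Jz$ uniformly on $D$. Fix $\delta>0$ so small that $\|r\|\le3$ and
$$\iint_D\|\zeta-Jz\|_{p'}\big(\|Bz\|+\|\partial_\lambda^2z\|\big)\le1.\tag{2.3}$$
Let $H=\sum_kr_k^{p-2}|\partial_\lambda z_k|^2$ and $D'=[-1,1]\times[0,\tau]$.

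*Step 1.* We have
$$\iint_{D'}\big(\operatorname{Re}\langle Bz,Jz\rangle+\tau^{-1}H\big)\le C.\tag{2.4}$$
Indeed, the Hessian of $r_k^p/p$, as a function of $z_k\in\mathbb R^2$, is at least $\kappa r_k^{p-2}$ times the identity. Hence $E=\|r\|^p/p$ satisfies
$$\operatorname{Re}\langle Bz,\zeta\rangle+\kappa\tau^{-1}H\le-\partial_tE+\tau^{-1}\partial_\lambda^2E.$$
Multiply by a fixed smooth nonnegative function of $\lambda$ which is supported in $(-2,2)$ and equals one on $[-1,1]$, and integrate by parts. Since $0\le E\le C$, the right side contributes at most $C$. Now use (2.3) and $\operatorname{Re}\langle Bz,Jz\rangle\ge0$.

*Step 2.* We have
$$\frac1\tau\Big|\iint\chi\operatorname{Im}\langle\partial_tz,Jz\rangle\Big|\le C\tau^{-\theta}.\tag{2.5}$$
Indeed, (2.1) with $\eta=\tau^{-\theta}$ and (2.4) give
$$\frac1\tau\iint_{D'}|\operatorname{Im}\langle Bz,Jz\rangle|\le C(\tau^{-\theta}+\tau^{q\theta-1})\le C\tau^{-\theta}.$$
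Also $|\partial_\lambda\zeta_k|\le Cr_k^{p-2}|\partial_\lambda z_k|$. So an integration by parts, together with (2.3) and (2.4), gives
$$\Big|\iint\chi\langle\partial_\lambda^2z,Jz\rangle\Big|\le1+C\iint_{D'}(\|r\|^p+H)\le C\tau.$$
These two estimates and (2.2) prove (2.5).

*Step 3.* Let $G(a,b)=\int_0^a(s^2+b^2)^{(p-2)/2}ds$. Then
$$\frac1\tau\Big|\iint\chi\sum_kG(v_k,y_k)\,\partial_\lambda v_k\Big|\le Cm\tau^{-\theta}.\tag{2.6}$$
Indeed, $G$ is continuous on $\mathbb R^2$ and positively homogeneous of degree $p-1$. By Euler's identity, the partial derivatives of $bG(a,b)$ for $b\ne0$ are
$$b(a^2+b^2)^{(p-2)/2}\qquad\text{and}\qquad pG(a,b)-a(a^2+b^2)^{(p-2)/2}.$$
Both extend continuously to $\mathbb R^2$, so $bG(a,b)$ is of class $C^1$. It follows that
$$p\sum_kG(v_k,y_k)\,\partial_ty_k=\partial_t\sum_ky_kG(v_k,y_k)+\operatorname{Im}\langle\partial_tz,Jz\rangle.$$
The sum under $\partial_t$ on the right is bounded by $C\|z\|^p\le C$. Integrating, and using (2.5) and $\partial_\lambda v=m\,\partial_ty$, we obtain (2.6).

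*Step 4.* We compare $(p-1)G(a,b)$ with $a^{\langle p-1\rangle}$. For $s\geq 0$ we have $s\le(s^2+b^2)^{1/2}\le s+|b|$. Thus, for $a\ge0$, the number $(p-1)G(a,b)$ lies between $a^{p-1}$ and $(a+|b|)^{p-1}-|b|^{p-1}$. Since $G$ is odd in $a$,
$$\big|(p-1)G(v_k,y_k)-v_k^{\langle p-1\rangle}\big|\le C|y_k|^\kappa r_k^{p-1-\kappa}.$$
As $2\kappa<p$, the Cauchy–Schwarz and Hölder inequalities give
$$\sum_k|y_k|^\kappa r_k^{p-1-\kappa}|\partial_\lambda v_k|\le\Big(\sum_k|y_k|^{2\kappa}r_k^{p-2\kappa}\Big)^{1/2}H^{1/2}\le C\varepsilon^\kappa H^{1/2}.$$
By (2.4), $\tau^{-1}\iint_{D'}H^{1/2}\le C$. Since $\partial_\lambda\|v\|^p=p\sum_kv_k^{\langle p-1\rangle}\partial_\lambda v_k$, the lemma follows from (2.6). □

## 3. Asymptotic Regularity Theorem

We now prove the upper bound. The idea is to join a given orbit to the stationary orbit by a moving curve, and to show that the velocity changes little in norm from one end of the curve to the other.

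**Theorem 3.1.** Let $X$ be a real $L^p$ space, $1<p<\infty$, $p\ne2$. Let $A:X\to X$ be accretive and Lipschitz on bounded sets, and let $Ax^*=0$. Let $L>0$ be a Lipschitz constant of $A$ on an open ball centered at $x^*$. Then, for every $x$ in this ball and every $t\ge0$,
$$\|AT_tx\|\le\frac{C_pL}{(1+Lt)^{\theta}}\,\|x-x^*\|,\tag{3.1}$$
and (1.4) holds for every $s\ge0$. The constant $C_p$ depends only on $p$.

**Proof.** Estimate (1.4) follows by integrating (3.1) over $[t,t+s]$ and using the bound $\|T_{t+s}x-T_tx\|\le2\|x-x^*\|$. To prove (3.1), we translate and rescale space and time so that $x^*=0$, $\|x\|=1$, and $A$ is $1$-Lipschitz on a ball of radius greater than one.

*Step 1.* We may assume that $X=\ell_p^N$, that $A$ is smooth with compact support, that $A0=0$, and that $A'(y)\in\mathcal B$ for $\|y\|<R$, where $R>1$.

Indeed, fix $t$ and $\varepsilon>0$, and put $u(s)=T_sx$. There is an averaging projection $P$, over finitely many disjoint sets of finite positive measure, which is within $\varepsilon$ of the identity on the compact set $\{u(s),Au(s):0\le s\le t\}$. Its range $Y$ is isometric to some $\ell_p^N$, and $\langle Pb,Jy\rangle=\langle b,Jy\rangle$ for $b\in X$ and $y\in Y$. Hence $PA$ is accretive on $Y$.

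Mollify $PA$ on $Y$, subtract the value at $0$, and multiply by a cutoff function. This gives an operator $\widetilde A$ with the stated properties which is within $\varepsilon$ of $PA$ on the unit ball. Since $\|(Pu)'+\widetilde APu\|\le2\varepsilon$, the flow of $-\widetilde A$ satisfies $\|\widetilde T_tPx-Pu(t)\|\le2\varepsilon t$. Therefore
$$\|\widetilde A\widetilde T_tPx-Au(t)\|\le(2t+3)\varepsilon.$$
So it suffices to prove, for operators as in Step 1, that
$$\sigma(t):=\sup_{\|x\|\le1}\|AT_tx\|\le C(1+t)^{-\theta}.$$
The flow maps the unit ball nonexpansively into itself, $\sigma$ is nonincreasing, and $\sigma\le1$.

*Step 2.* We construct the moving curve. Fix $\tau\ge1$ and $\|x\|\le1$. Extend the curve $\lambda\mapsto T_\tau(\lambda x)$, $0\le\lambda\le1$, by constants to $\mathbb R$. It is $1$-Lipschitz, and $\|Ay\|\le\sigma(\tau)$ at each of its points $y$. Let $U_0$ be its convolution with a standard mollifier of radius $\tau^{-1/2}$. Then $U_0=0$ on $(-\infty,-1]$, $U_0=T_\tau x$ on $[2,\infty)$, and
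$$\|U_0\|\le1,\quad\|U_0'\|\le1,\quad\|U_0''\|\le C\tau^{1/2},\quad\|AU_0\|\le\sigma(\tau)+\tau^{-1/2}.$$
Let $U$ solve
$$\partial_tU=\tau^{-1}\partial_\lambda^2U-AU\quad\text{on }\mathbb R\times[0,\tau],\qquad U(\cdot,0)=U_0.\tag{3.2}$$
Since $A$ is smooth with compact support, Picard iteration in Duhamel's formula gives a smooth bounded solution with bounded derivatives of all orders. We use these bounds only qualitatively.

*Step 3.* We have
$$\|U\|\le1,\qquad\|\partial_tU\|\le\sigma(\tau)+C_0\tau^{-1/2},\qquad\|\partial_\lambda U\|\le e^{3-|\lambda|},\tag{3.3}$$
where $C_0$ is an absolute constant.

Indeed, as long as $\sup_\lambda\|U\|<R$, the function $U$ solves (2.2) with $B=\int_0^1A'(sU)\,ds$, and Lemma 2.5 gives $\|U\|\le1$. The supremum is continuous in $t$, so this bound holds throughout. Both $\partial_tU$ and $\partial_\lambda U$ then solve (2.2) with $B=A'(U)\in\mathcal B$. Apply Lemma 2.5 to the first with constant $\psi$, and to the second with $\psi=e^{2\pm\lambda+t/\tau}$.

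*Step 4.* Uniformly in $t\in[0,\tau]$,
$$\lim_{\lambda\to-\infty}\partial_tU=0,\qquad\lim_{\lambda\to+\infty}\partial_tU=-AT_{\tau+t}x.\tag{3.4}$$
Indeed, by (3.3), $U(\lambda,\cdot)$ has uniform limits as $\lambda\to\pm\infty$. Since $\partial_\lambda U\to0$ and $\partial_\lambda^3U$ is bounded, Taylor's formula gives $\partial_\lambda^2U\to0$, uniformly in $t$. By (3.2), the convergence takes place in $C^1[0,\tau]$ and both limits solve $u'+Au=0$. Their initial values are $0$ and $T_\tau x$.

*Step 5.* There is $M=M(p)$ such that
$$\sigma(2\tau)\le\tfrac12\big(\sigma(\tau)+M\tau^{-\theta}\big).\tag{3.5}$$
Indeed, let $M\ge C_0$ and $0<\varepsilon\le1$ be chosen below, and put
$$S=\sigma(\tau)+M\tau^{-\theta},\qquad v=S^{-1}\partial_tU,\qquad h(\lambda)=\frac1\tau\int_0^\tau\|v(\lambda,t)\|^p\,dt.$$
Since $\theta<1/2$, (3.3) gives $\|v\|\le1$. For $n\in\mathbb Z$ put $y=\varepsilon e^{|n|/2-5}\partial_\lambda U$. On $[n-2,n+2]\times[0,\tau]$ we have
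$$\|y\|\le\varepsilon e^{-|n|/2},\qquad\partial_\lambda v=\frac{e^{5-|n|/2}}{\varepsilon S}\,\partial_ty.$$
Lemma 2.6, translated by $n$, and the inequality $S\ge M\tau^{-\theta}$ yield
$$\Big|\int\chi(\lambda-n)h'(\lambda)\,d\lambda\Big|\le C\Big(\frac{e^{-|n|/2}}{\varepsilon M}+\varepsilon^\kappa e^{-\kappa|n|/2}\Big).$$
The sum of these integrals over $|n|\le n_0$ tends to $h(+\infty)-h(-\infty)$ as $n_0\to\infty$, as one sees by integrating by parts. By (3.4), $h(-\infty)=0$ and $h(+\infty)\ge S^{-p}\|AT_{2\tau}x\|^p$. Hence
$$S^{-p}\|AT_{2\tau}x\|^p\le C\Big(\frac1{\varepsilon M}+\varepsilon^\kappa\Big).$$
Choose first $\varepsilon$ and then $M$, depending only on $p$, so that the right side is at most $2^{-p}$. Taking the supremum over $x$ gives (3.5).

*Step 6.* By (3.5), the numbers $b_n=2^{n\theta}\sigma(2^n)$ satisfy $b_0\le1$ and $b_{n+1}\le2^{\theta-1}(b_n+M)$. Since $\theta<1$, they are bounded by a constant depending only on $p$. The monotonicity of $\sigma$ now gives $\sigma(t)\le C(1+t)^{-\theta}$. □

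Two corollaries follow at once.

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, the semigroup $\{T_t\}$ is uniformly asymptotically regular. Moreover, (1.1) holds uniformly for $0\le s\le s(t)$ whenever $s(t)=o(t^\theta)$.

**Proof.** Apply (1.4) on a ball containing $\widetilde K$. □

**Corollary 3.2.** Let $A$ be a linear accretive operator with $\|A\|\le1$ on a real $L^p$ space, $1<p<\infty$, $p\ne2$. Then every point $\lambda$ of its complex spectrum satisfies $|\lambda|^{q+1}\le C\operatorname{Re}\lambda$.

**Proof.** The spectral mapping theorem and (3.1) give $|\lambda|e^{-t\operatorname{Re}\lambda}\le Ct^{-\theta}$ for all $t>0$. If $\lambda\ne0$, this forces $\operatorname{Re}\lambda>0$, and we take $t=1/\operatorname{Re}\lambda$. □

**Remark 3.1.** Corollary 3.2 is a quantitative form of Theorem 1.2 for bounded generators. Glück's theorem also covers unbounded linear generators of eventually norm continuous semigroups, for which we claim no rate.

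## 4. Optimality Theorem

In this section we construct a semigroup which transports waves of small frequency $\xi$ while damping them only at the rate $|\xi|^{q+1}$.

**Theorem 4.1.** Let $1<p<\infty$, $p\ne2$, and let $X$ be the real space $L^p(\mathbb R)$ or $\ell^p$. There is a linear accretive operator $A$ on $X$ with $\|A\|\le1$ such that $T_t=e^{-tA}$ satisfies, for all $s,t\ge0$,
$$\|T_{t+s}-T_t\|\ge c\min\Big\{1,\frac s{(1+t)^\theta}\Big\},\qquad\|AT_t\|\ge\frac c{(1+t)^{\theta}}.\tag{4.1}$$

**Proof.** The second inequality follows from the first on dividing by $s$ and letting $s\downarrow0$. Until Step 6, assume that $1<p<2$ and $X=L^p(\mathbb R)$.

Put $g(y)=(p-1)|y|^{p-2}$, the derivative of the scalar function $Jy=y^{\langle p-1\rangle}$. Take independent random variables $V,Y,Z,R$ as follows:

- $V$ is uniform on $[0,1]$;
- $Y$ has density $(1-|x|)_+$;
- $Z$ has density $\frac{p-1}2|x|^{-p}$ on $|x|\ge1$;
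- $R\ge1$ and $\mathbb P(R\ge x)=1/x$ for $x\ge1$.

Put $H=R|Z|\ge1$, and define on $W^{2,p}(\mathbb R)$ the operator
$$\Lambda f=-f''+\mathbb E\,\frac{f(\cdot+H)+f(\cdot-H)-2f}{H^2}.$$
Its second term is a bounded operator on $L^p$. Integrals containing a factor $f'$ are taken over $\{f'\ne0\}$, where $f\ne0$ almost everywhere.

*Step 1.* For real $f\in C_c^\infty(\mathbb R)$ and $h>0$,
$$\frac1{h^2}\int\big(f(x+h)-f(x)\big)\big(Jf(x+h)-Jf(x)\big)dx\le\int f'^2\,\mathbb E\,g\big(f+h|f'|VY\big)\,dx.\tag{4.2}$$

Indeed, for $a<b$,
$$(b-a)(Jb-Ja)=\iint_{a<y<z<b}\big(g(y)+g(z)\big)\,dy\,dz.$$
So the left side of (4.2) equals $h^{-2}\iint_{y<z}(g(y)+g(z))\,w(y,z)\,dy\,dz$. Here $w(y,z)$ is the measure of the set of $x$ for which one of $f(x)$, $f(x+h)$ is below $y$ and the other is above $z$.

For such $x$, the interval $[x,x+h]$ contains a bounded component $I$ of $\{y<f<z\}$ at whose endpoints $f$ takes the two values $y$ and $z$. Each such component satisfies $\int_I|f'|\ge z-y$. Summing over these components, we get
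$$w(y,z)\le\sum_I(h-|I|)_+\le\int_{\{y<f<z\}}\Big(\frac{h|f'(x)|}{z-y}-1\Big)_+dx.$$
Now interchange the integrals. For fixed $x$ put $\ell=h|f'(x)|$, and substitute $z=f(x)+\ell ab$ and $y=f(x)-\ell a(1-b)$, with $0<a,b<1$. The Jacobian is $\ell^2a$, and the inner integral becomes
$$\ell^2\int_0^1\!\!\int_0^1\big[g(f+\ell ab)+g(f-\ell a(1-b))\big](1-a)\,da\,db=\ell^2\,\mathbb E\,g(f+\ell VY).$$
This proves (4.2).

*Step 2.* For real $f\in C_c^\infty(\mathbb R)$,
$$\langle\Lambda f,Jf\rangle\ge c\int\min\big\{|f'|^2|f|^{p-2},\,|f'|^3|f|^{p-3}\big\}\,dx.\tag{4.3}$$

Indeed, for $y>0$ the substitution $|Z|=1/a$ gives
$$\mathbb E\,g(y+Z)=\frac{p-1}2\int_0^1\big[g(ya+1)+g(ya-1)\big]da=(p-1)\frac{J(y+1)+J(y-1)}{2y}.$$
For $y\ge1$ this is at most $g(y)$, by concavity. For $y\le1$ it is at most $2^{p-2}g(y)$, because $(1+y)^{p-1}-(1-y)^{p-1}\le(2y)^{p-1}$. By symmetry and scaling,
$$g(y)-\mathbb E\,g(y+\rho Z)\ge(1-2^{p-2})\,g(y)\,\mathbf 1_{\{\rho\ge|y|\}}\qquad(y\ne0,\ \rho>0).$$
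The variables $HVY$ and $RV|Y|Z$ have the same law, and $\mathbb P(RV|Y|\ge x)\ge c\min\{1,1/x\}$ for $x>0$. Conditioning on $RV|Y|$, we obtain
$$g(f)-\mathbb E\,g\big(f+|f'|HVY\big)\ge c\,g(f)\min\{1,|f'|/|f|\}.$$
Finally, $\langle-f'',Jf\rangle=\int f'^2g(f)<\infty$. To see this, integrate by parts with $g$ replaced by $\min\{g,n\}$ and let $n\to\infty$. Averaging (4.2) over $h=H$ and subtracting gives (4.3).

*Step 3.* Put
$$\Theta(a,b)=\big|a^{\langle p/3\rangle}-b^{\langle p/3\rangle}\big|^3,\qquad\mathcal E(f)=\int\Theta\big(f(x),f(x+1)\big)\,dx.$$
Then
$$\mathcal E(f)\le C\langle\Lambda f,Jf\rangle\qquad(f\in W^{2,p}(\mathbb R)).\tag{4.4}$$

Indeed, both sides are continuous on $W^{2,p}$, so let $f\in C_c^\infty$. On $[x,x+1]$ let $m$ be the maximum of $|f|$ and let $d\le2m$ be the oscillation of $f$. We may assume $m>0$. The function $\Psi(a)=a^3/(1+a)$ is convex and increasing on $[0,\infty)$, and on $[x,x+1]$ the integrand in (4.3) is at least $m^p\Psi(|f'|/m)$. By Jensen's inequality its integral over this interval is at least
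$$m^p\Psi(d/m)\ge\tfrac13m^{p-3}d^3.$$
On the other hand, $\Theta(f(x),f(x+1))\le Cm^{p-3}d^3$. If $d\ge m/2$, this follows from $\Theta\le8m^p$. If $d<m/2$, then $|f|\ge m/2$ on the interval, and the mean value theorem applies. Integration in $x$ gives (4.4).

*Step 4.* For a sufficiently large $M=M(p)$, the operator
$$A_0u=\tfrac12\big(u(\cdot+1)-u(\cdot-1)\big)+M\big(u-(I+\Lambda)^{-1}u\big)$$
is bounded and accretive on $L^p(\mathbb R)$.

Indeed, $\Lambda$ is accretive by (4.4) and is a bounded perturbation of $-d^2/dx^2$. So it is $m$-accretive, and $\|(I+\Lambda)^{-1}\|\le1$. We use two scalar inequalities:
$$\Theta(a,b)\le C(a-b)(Ja-Jb),\tag{4.5}$$
$$\Big|bJa-aJb-\frac{2-p}p\big(|b|^p-|a|^p\big)\Big|\le C\,\Theta(a,b).\tag{4.6}$$
All four sides are continuous, even in $(a,b)$ and homogeneous of degree $p$, and the right sides vanish only when $a=b$. So it suffices to check $a=1$, $b=1+\delta$ with $\delta$ small. There $\Theta\asymp|\delta|^3$ and $(a-b)(Ja-Jb)\asymp\delta^2$, while the left side of (4.6) is $O(|\delta|^3)$ by Taylor's formula.

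Let $u\in L^p$ and $f=(I+\Lambda)^{-1}u$. By (4.4), (4.5) and the triangle inequality in $L^3$,
$$\langle u-f,Ju\rangle=\langle\Lambda f,Jf\rangle+\langle u-f,Ju-Jf\rangle\ge c\Big(\mathcal E(f)+\int\Theta(u,f)\Big)\ge c\,\mathcal E(u).$$
Next integrate (4.6) with $a=u(x)$ and $b=u(x+1)$. The term $|b|^p-|a|^p$ has integral zero, so
$$\big|\langle u(\cdot+1)-u(\cdot-1),Ju\rangle\big|\le C\,\mathcal E(u).$$
Hence $A_0$ is accretive for large $M$.

*Step 5.* The semigroup $e^{-tA_0}$ satisfies (4.1).

Indeed, $\mathbb E\cos(aY)=2(1-\cos a)/a^2$, and $HY$ has the same law as $R|Y|Z$. So the Fourier symbol of $\Lambda$ is
$$\psi(\xi)=\xi^2\,\mathbb E\big[1-\cos(\xi R|Y|Z)\big].$$
We have $\mathbb ER^{p-1}<\infty$ and
$$\mathbb E[1-\cos(aZ)]=(p-1)|a|^{p-1}\int_{|a|}^\infty(1-\cos b)\,b^{-p}\,db.$$
Therefore, for some $c_1>0$,
$$0\le\psi(\xi)\le c_1|\xi|^{p+1},\qquad\lim_{\xi\to0}\psi(\xi)/|\xi|^{p+1}=c_1.\tag{4.7}$$
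The symbol of $A_0$ is the continuous function $m(\xi)=i\sin\xi+M\psi(\xi)/(1+\psi(\xi))$. The norm of a Fourier multiplier on $L^p$ is at least the supremum of its symbol, and complexification does not change the norm of a real operator on $L^p$. Thus, for every $\xi$,
$$\|e^{-(t+s)A_0}-e^{-tA_0}\|\ge e^{-t\operatorname{Re}m(\xi)}\,\big|e^{-sm(\xi)}-1\big|.$$
Choose $\xi=1/\max\{s,(1+t)^\theta\}$. By (4.7) the first factor is at least $e^{-Mc_1}$. The number $e^{-sm(\xi)}$ has argument $-s\sin\xi\in[-1,0]$, so the second factor is at least $\sin(s\sin\xi)\ge s\xi/4$. This is (4.1). Passing to $A=A_0/\|A_0\|$ changes only the constant.

*Step 6.* For $p>2$, take the adjoint of the operator constructed on $L^{p'}(\mathbb R)$. It generates the adjoint contraction semigroup, and $\theta$ is the same for $p$ and $p'$.

For $X=\ell^p$, let $P_n$ be the averaging projection of $L^p(\mathbb R)$ over the dyadic intervals of length $2^{-n}$ in $[-n,n]$. As in Step 1 of Theorem 3.1, $A_n=P_nA$ is accretive on the range of $P_n$, and $\|A_n\|\le1$. The exponential series shows that $e^{-tA_n}P_n\to e^{-tA}$ strongly. Hence the $\ell^p$-direct sum of the operators $A_n$ satisfies (4.1), and it acts on a space isometric to $\ell^p$. □

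**Corollary 4.1.** Let $1<p<\infty$, $p\neq 2$. For every $t\ge0$, the Fourier multiplier $\exp(-t|\xi|^{q+1})$ has norm one on $L^p(\mathbb R)$.

**Proof.** By duality let $p<2$. Since $\Lambda$ is $m$-accretive and multiplier norms are invariant under dilation, $\exp(-tn^{p+1}\psi(\xi/n)/c_1)$ has multiplier norm at most one. By (4.7) these symbols converge boundedly to $\exp(-t|\xi|^{p+1})$, and the bound passes to the limit. The limit symbol equals one at $\xi=0$. □

**Remark 4.1.** By (4.1), the range $s=o(t^\theta)$ in Corollary 3.1 is optimal. In particular, the uniformity in all $s$ assumed in [3, 16] can fail for the semigroups considered here.

**Remark 4.2.** The order $q+1$ in Corollary 4.1 exceeds two. In contrast, Langer and Maz'ya [8] showed that differential operators of order greater than two do not generate contraction semigroups on $L^p$, $p\ne2$. Two classical ideas enter the construction. Step 1 is a level-set decomposition, and Step 2 reflects the fact that $|y|^{p-2}$ is the Riesz kernel of order $p-1$ on the line.

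## 5. Strong Convergence Theorem

We return to (1.2). In a Hilbert space, the resolvent of an equilibrium bifunction satisfying (A1)–(A4) is the resolvent of a maximal monotone operator; see [1]. In $L^p$ we therefore take $S_r=(I+r\mathcal M)^{-1}$, where $\mathcal M$ is $m$-accretive and possibly multivalued.

**Theorem 5.1.** Let $X$ be a real $L^p$ space, $1<p<\infty$, $p\ne2$. Let $A:X\to X$ be accretive and Lipschitz on bounded sets, with semigroup $\{T_t\}$. Let $\mathcal M$ be $m$-accretive, and suppose that $F=A^{-1}0\cap\mathcal M^{-1}0\ne\emptyset$. Let $f:X\to X$ be a strict contraction and assume (1.3). Then, for every $x_0\in X$, the sequences $\{x_n\}$ and $\{u_n\}$ of (1.2) converge strongly to the point $x^*\in F$ which satisfies
$$\langle f(x^*)-x^*,j(y-x^*)\rangle\le0\qquad(y\in F).$$

**Proof.** The mapping $W=\frac12((I+A)^{-1}+S_1)$ is nonexpansive, and $F(W)=F$ by strict convexity. Let $z_t$ and $x^*$ be as in Lemma 2.1, let $\rho<1$ be a Lipschitz constant of $f$, and put $d_n=\|x_n-x^*\|$.

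*Step 1.* If $\{y_n\}$ is bounded and $y_n-Wy_n\to0$, then $\limsup_n\langle f(x^*)-x^*,j(y_n-x^*)\rangle\le0$.

Indeed, $I-W$ is accretive and $(I-W)z_t=\frac t{1-t}(f(z_t)-z_t)$. Hence $\limsup_n\langle f(z_t)-z_t,j(y_n-z_t)\rangle\le0$ for each $t\in(0,1)$. Let $t\downarrow0$ and use the uniform continuity of $j$ on bounded sets.

*Step 2.* The sequence $\{x_n\}$ is bounded, and with $b_n=\langle f(x^*)-x^*,j(x_{n+1}-x^*)\rangle$ we have
$$d_{n+1}^2\le\big(1-(1-\rho)\alpha_n\big)d_n^2+2\alpha_nb_n.\tag{5.1}$$
Indeed, $\|T_{l_n}u_n-x^*\|\le\|u_n-x^*\|\le d_n$. Therefore
$$\|x_{n+1}-x^*-\alpha_n(f(x^*)-x^*)\|\le\big(1-(1-\rho)\alpha_n\big)d_n.$$
By induction, $d_n\le\max\{d_0,\|f(x^*)-x^*\|/(1-\rho)\}$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,j(a+b)\rangle$ gives (5.1).

*Step 3.* Along any subsequence with $\liminf(d_{n+1}^2-d_n^2)\ge0$, we have $\limsup b_n\le0$.

Indeed, take all limits along this subsequence, and put $y_n=(\beta_nx_n+\gamma_nT_{l_n}u_n)/(1-\alpha_n)$. Then $x_{n+1}-y_n\to0$, so $\|y_n-x^*\|\ge d_n-o(1)$. Uniform convexity and (1.3) give $x_n-T_{l_n}u_n\to0$. It follows that $x_{n+1}-x_n\to0$ and $\|u_n-x^*\|=d_n+o(1)$.

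Since $(x_n-u_n)/r_n\in\mathcal Mu_n$, accretivity gives $\|u_n-x^*\|\le\|\frac12(u_n+x_n)-x^*\|$. By uniform convexity again, $x_n-u_n\to0$. Hence
$$\|u_n-S_1u_n\|\le\|x_n-u_n\|/r_n\to0.$$
Theorem 3.1 gives $AT_{l_n}u_n\to0$, and so
$$\|x_n-(I+A)^{-1}x_n\|\le\|Ax_n\|\to0.$$
Thus $x_{n+1}-Wx_{n+1}\to0$, and Step 1 applies.

By (5.1), Step 3 and Lemma 2.2, $d_n\to0$. Finally, $\|u_n-x^*\|\le d_n\to0$. □

**Remark 5.1.** Theorem 5.1 is an $L^p$ counterpart of Theorem 1.1 which assumes neither asymptotic regularity nor $r_{n+1}-r_n\to0$. Its proof follows the standard arguments of [13, 15], and the new ingredient is Theorem 3.1. The rotation in Section 1 shows that both theorems are false for $p=2$.
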